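\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,times}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\acc}{\mathbf{acc}}
\newcommand{\mng}{\mathbf{mng}}
\newcommand{\app}{\mathbf{app}}
\newcommand{\nxt}{\mathbf{next}}
\newcommand{\naf}{\mathbf{not}\ }
\newcommand{\kb}{\mathit{kb}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\cc}[1]{\mathbf{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\QE}{Q^{\exists}}
\newcommand{\QA}{Q^{\forall}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rec}{\mathrm{Rec}}

\begin{document}

\begin{frontmatter}
\title{Querying Reactive Multi-Context Systems:\\ Exact Bounds for Finite Streams and\\ Dichotomies for Inertial Contexts on Infinite Streams}
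\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reactive multi-context systems (rMCSs) connect heterogeneous knowledge bases to each other and to streams of data. Brewka et al.\ bounded the complexity of querying them on finite streams in terms of the cost of one reasoning step, and noted that infinite streams lead to undecidability. In this paper, we replace both results by necessary and sufficient conditions on the histories of individual contexts. For finite streams, credulous query answering lies in $\Sigma^P_i$ ($i\ge1$), PSPACE or EXPTIME exactly when histories can be recognized in that class. We also show that the known bounds need a limit on the growth of knowledge bases: with polynomial-time reasoning and management alone, the worst case is 2EXPTIME-complete, already for a fixed system. For infinite streams, we consider contexts that have a fixed finite interface and are inertial, i.e., unchanged by the empty update. If they are also deterministic, credulous query answering is decidable on all streams with a decidable monadic theory if and only if their histories form regular languages. For the same contexts, strong consistency is EXPSPACE-complete in the regular case and undecidable in every other case. Finally, we obtain characterizations relative to an oracle without assuming determinism, and find that credulous and skeptical reasoning have different frontiers.
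\end{abstract}

\begin{keyword}
Multi-context systems, Stream reasoning, Computational complexity, Decidability, Automata on infinite words
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many knowledge-based applications run without interruption. They draw on several knowledge bases, written in different formalisms, and modify them as observations arrive. Reactive multi-context systems (rMCSs), introduced by Brewka, Ellmauthaler, Gon\c{c}alves, Knorr, Leite and P\"uhrer~\cite{rmcs}, are a general model of such applications. Each knowledge base resides in a context, and bridge rules determine the operations performed on it.

Consider a refrigerated warehouse. One context holds an ontology of goods. A second holds a propositional theory about the cooling units, which is revised after every fault report. A third counts the pallets that have entered and not yet left. The operator wants to know whether an alarm is raised in some evolution of the system, or in all of them. These are the credulous problem $\QE$ and the skeptical problem $\QA$ of~\cite{rmcs}. Since contexts are developed independently, one would like to judge the cost of these problems by inspecting each context separately.

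\paragraph{\bf Finite Streams}
The main complexity result for rMCSs~\cite[Theorem~1]{rmcs} does this for finite input streams. It is a table that bounds $\QE$ and $\QA$ in terms of \emph{context complexity}, the cost of checking one context at one instant. For example, polynomial context complexity is to place $\QE$ in $\cc{NP}$. However, the cost of a step is measured against the current knowledge base, which may have become much larger than the input. The table thus rests on a tacit bound on growth. It leaves open what happens without such a bound, and which contexts do enjoy the stated complexities.

\paragraph{\bf Infinite Streams}
For infinite streams, which are the intended use of the formalism, the corresponding result is that both problems are undecidable in general~\cite[Proposition~9]{rmcs}. This does not identify the contexts that are responsible. In the warehouse, both the revised theory and the counter can grow forever, yet we will see that they behave very differently. Decidability is known for restricted settings of related formalisms~\cite{smcs,costantini}, but we are not aware of any earlier condition that is both sufficient and necessary.

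\paragraph{\bf Our Approach}
We describe a context by its \emph{histories}, the possible sequences of operations received and beliefs shown. On finite streams, what matters is the complexity of recognizing histories. On infinite streams, for the contexts specified below, what matters is whether a finite automaton recognizes them. Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for each bound in the table of~\cite{rmcs}, with no assumption on the size of knowledge bases (Theorem~\ref{thm:hist}).
\item For polynomial-time management functions, we determine the worst case for every context complexity in that table under three rates of growth. Each bound is attained by a fixed system, with the stream as the only input (Theorem~\ref{thm:table}).
\item For deterministic inertial contexts with a fixed finite interface, we prove that $\QE$ is decidable on all infinite streams with a decidable monadic theory exactly if the histories are regular (Theorem~\ref{thm:dich}).
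\item Without determinism, we characterize when $\QE$, and when $\QA$, reduces to the monadic theory of the stream together with a fixed oracle (Theorem~\ref{thm:oracle}).
\item For deterministic inertial contexts as above, we show that regularity also separates $\cc{EXPSPACE}$-completeness from undecidability for three problems in which the stream is quantified, including strong consistency (Theorem~\ref{thm:all}).
\end{itemize}
The main difficulty in the last three results is that the lower bounds must hold for \emph{every} context on the wrong side of the frontier, about whose logic and operations we know nothing else. In all results, the given contexts may be combined with simple storage contexts.

Section~\ref{sec:rmcs} recalls rMCSs and introduces histories. Section~\ref{sec:ctrl} presents the modeling technique used in the lower bounds. Sections~\ref{sec:fin} and~\ref{sec:inf} treat finite and infinite streams. We review related work in Section~\ref{sec:rel} and close in Section~\ref{sec:concl}. All proofs are in the appendices.

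\section{Reactive Multi-Context Systems}\label{sec:rmcs}

\subsection{Components and Semantics}

We use the definitions of~\cite{rmcs}. A \emph{context} $C$ comes with a set of knowledge bases, a set of belief sets and a set of operations. It has a function $\acc$ that gives the acceptable belief sets of a knowledge base, and a \emph{management function} $\mng$ that maps a set of operations and a knowledge base to a knowledge base.

An \emph{rMCS} $M$ consists of contexts $C_1,\dots,C_n$, a tuple of input languages and, for each $C_i$, a set of \emph{bridge rules}
\[
\mathit{head}\leftarrow a_1,\dots,a_j,\naf a_{j+1},\dots,\naf a_m .
\]
The head is $o$ or $\nxt(o)$ for an operation $o$ of $C_i$. An \emph{input} $I$ selects a subset $I_s$ of each input language, and a \emph{belief state} $B$ selects a belief set $B_c$ for each context. Each $a_\ell$ is a context atom $c{:}b$, true if $b\in B_c$, or an input atom $s{::}b$, true if $b\in I_s$. The sets $\app_i^{now}(I,B)$ and $\app_i^{next}(I,B)$ collect the operations $o$ for which a rule of $C_i$ with head $o$, respectively $\nxt(o)$, has a true body. We call these operations \emph{temporary} and \emph{permanent}. All systems in this paper are finite: they have finitely many bridge rules and finite input languages.

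\begin{definition}[Equilibria Stream]
Let $\kb_1^1,\dots,\kb_n^1$ be initial knowledge bases and $\I=\I^1\I^2\cdots$ a finite or infinite stream of inputs. An \emph{equilibria stream} is a sequence $B^1B^2\cdots$ of belief states, of the same length as $\I$, such that for all $i$ and $t$
\[
B_i^t\in\acc_i\big(\mng_i(\app_i^{now}(\I^t,B^t),\kb_i^t)\big),
\]
where $\kb_i^{t+1}=\mng_i(\app_i^{next}(\I^t,B^t),\kb_i^t)$.
\end{definition}

An equilibria stream \emph{meets} the query $k{:}b$ if $b\in B_k^t$ for some $t$. Given a system, initial knowledge bases, a query and an input stream, $\QE$ asks whether some equilibria stream meets the query, and $\QA$ whether all do. In particular, $\QA$ holds if there is no equilibria stream. A system with initial knowledge bases is \emph{strongly consistent} if it has an equilibria stream for every input stream.

\begin{example}\label{ex:storage}
The knowledge bases and belief sets of the \emph{storage context} are the finite sets of atoms, and $\acc(\kb)=\{\kb\}$. Its operations are $\op{add}(p)$ and $\op{del}(p)$, with
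\[
\mng(O,\kb)=(\kb\setminus\{p\mid\op{del}(p)\in O\})\cup\{p\mid\op{add}(p)\in O\}.
\]
\end{example}

\subsection{Histories}

At each instant, the rest of the system sends two sets of operations to a context and sees finitely many of its beliefs. A history records this exchange.

\begin{definition}[History]
Let $R$ be a finite set of beliefs of a context $C$. A \emph{step} is a triple $\tup{P,X,N}$, where $P$ and $N$ are finite sets of operations and $X\subseteq R$. A finite or infinite sequence of steps $\tup{P^t,X^t,N^t}$ is a \emph{history of $C$ from $\kb^1$ over $R$} if, for every $t$, there is
\[
B\in\acc(\mng(P^t,\kb^t))\quad\text{with}\quad B\cap R=X^t,
\]
where $\kb^{t+1}=\mng(N^t,\kb^t)$.
\end{definition}

For each context $C_i$ of a system, fix a finite set $R_i$ that contains all its beliefs occurring in a rule body or in the query. Intersecting every $B_i^t$ of an equilibria stream with $R_i$ gives a sequence that we call a \emph{run}. Rule bodies and the query can be evaluated on runs.

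\begin{lemma}\label{lem:dec}
A sequence of tuples $X^t=\tup{X_1^t,\dots,X_n^t}$ with $X_i^t\subseteq R_i$ is a run on $\I$ if and only if, for every $i$, the steps
$\tup{\app_i^{now}(\I^t,X^t),\,X_i^t,\,\app_i^{next}(\I^t,X^t)}$
form a history of $C_i$ from $\kb_i^1$ over $R_i$.
\end{lemma}

\section{Modeling Controllers with rMCSs}\label{sec:ctrl}

Our lower bounds use one storage context to steer the other contexts. It is convenient to describe it as a machine with finite memory.

\begin{definition}[Controller]
A \emph{controller} for contexts $C_1,\dots,C_m$ is a Boolean circuit with initial values for its state bits. The circuit reads the state bits, some guess bits, and the truth values of finitely many input atoms and context atoms. It outputs new state bits, two bits $\op{ok}$ and $\op{rep}$, and a set of temporary and a set of permanent operations for each context, coded as bit vectors over a finite list.

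A \emph{computation} on an input stream chooses, at every instant, guess bits and one belief set per context, such that $\op{ok}$ is true and each belief set is acceptable after the temporary operations. Then the state bits are updated and the permanent operations are applied.
\end{definition}

The controller \emph{blocks} if it makes $\op{ok}$ false and \emph{reports} if it makes $\op{rep}$ true.

\begin{lemma}\label{lem:ctrl}
From a controller for $C_1,\dots,C_m$ one can construct in polynomial time an rMCS, consisting of these contexts and one storage context, whose equilibria streams correspond one-to-one to the computations. The storage context believes $\op{rep}$ exactly when the controller reports, and there is an atom $\op{never}$ that it never believes.
\end{lemma}

Two actions will recur. The controller \emph{replays} a step $\tup{P,X,N}$ on a context by issuing $P$ as temporary and $N$ as permanent operations. The replay \emph{matches} if the chosen belief set $B$ satisfies $B\cap R=X$. The controller lets a context \emph{idle} by issuing no permanent operations, guessing the temporary ones, and ignoring the beliefs.

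\section{Complexity on Finite Streams}\label{sec:fin}

In this section, knowledge bases, operations and beliefs are strings whose well-formedness can be checked in polynomial time. Input streams are finite and written out in full. For a fixed finite set $\F$ of contexts, $\QE(\F)$ and $\QA(\F)$ denote the two problems for systems built from any number of copies of members of $\F$ and of the storage context.

\begin{definition}
The \emph{history problem} of a context is to decide, given $\kb$, $R$ and a finite sequence of steps, whether the sequence is a history from $\kb$ over $R$. Its \emph{context problem} is the special case of a single step.
\end{definition}

The complexity of the context problem is the context complexity of~\cite{rmcs,eiter14}. Passing from one step to histories turns the known bounds into equivalences.

\begin{theorem}\label{thm:hist}
Let $\F$ be a finite set of contexts, and let $\K$ be $\Sigma_i^P$ with $i\ge1$, $\cc{PSPACE}$ or $\cc{EXPTIME}$. The following are equivalent:
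\begin{enumerate}
\item $\QE(\F)$ is in $\K$;
\item $\QA(\F)$ is in $\mathrm{co}\K$;
\item the history problem of every context in $\F$ is in $\K$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:forget}
Let knowledge bases be propositional formulas. The only acceptable belief set of $\varphi$ is $\{\op{sat}\}$ if $\varphi$ is satisfiable and $\emptyset$ otherwise. The operation $\op{conj}(\psi)$ yields $\varphi\wedge\psi$, and $\op{forget}(x)$ yields $\varphi[x/\top]\vee\varphi[x/\bot]$. Sets of operations other than singletons have no effect.

Knowledge bases can double at every instant, so they cannot be computed in polynomial time. To check a history, however, we can simulate $\op{forget}(x)$ by renaming $x$ to a fresh variable. Hence the history problem is in $\Delta_2^P$, and $\QE$ is in $\Sigma_2^P$.

Now add the dual operation, which yields $\varphi[x/\top]\wedge\varphi[x/\bot]$. The context problem remains in $\Delta_2^P$. Checking histories now amounts to evaluating quantified Boolean formulas, so $\QE$ is $\cc{PSPACE}$-complete.
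\end{example}

Context complexity alone therefore gives weaker guarantees, which we now determine. Suppose that $\mng$ is computable in polynomial time. Its growth is \emph{additive} if $|\mng(O,\kb)|\le|\kb|+p(\|O\|)$, and \emph{linear} if $|\mng(O,\kb)|\le(|\kb|+1)\,p(\|O\|)$. Here $p$ is a polynomial and $\|O\|$ is the length of the encoding of $O$.

Let $\exp_1(n)=2^n$ and $\exp_2(n)=2^{2^n}$. We write $\K^{[d]}$ for the class of languages that are many-one reducible to a member of $\K$ in time $\exp_d(n^{O(1)})$. For instance, $\cc{NP}^{[1]}=\cc{NEXPTIME}$.

\begin{theorem}\label{thm:table}
Let the contexts in $\F$ have polynomial-time management functions and context problems in $\K$. Then $\QE(\F)$ and the complement of $\QA(\F)$ belong to the class given in Table~\ref{tab}. For each entry, there is a fixed rMCS of the respective kind, with two contexts, fixed initial knowledge bases and a fixed query for each problem, for which both are complete for that class.
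\end{theorem}

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{|l|lll|}
\hline
\K&\text{additive growth}&\text{linear growth}&\text{any growth}\\
\hline
\cc{P}&\cc{NP}&\cc{EXPTIME}&\cc{2EXPTIME}\\
\Delta_i^P\ (i\ge2)&\Sigma_i^P&(\Delta_i^P)^{[1]}&(\Delta_i^P)^{[2]}\\
\Sigma_i^P\ (i\ge1)&\Sigma_i^P&(\Sigma_i^P)^{[1]}&(\Sigma_i^P)^{[2]}\\
\cc{PSPACE}&\cc{PSPACE}&\cc{EXPSPACE}&\cc{2EXPSPACE}\\
\cc{EXPTIME}&\cc{EXPTIME}&\cc{2EXPTIME}&\cc{3EXPTIME}\\
\hline
\end{array}
\]
\caption{Complexity of $\QE$ and of the complement of $\QA$ on finite streams}\label{tab}
\end{table}

The column for additive growth is the table of~\cite[Theorem~1]{rmcs}. All its classes lie within $\cc{EXPTIME}$, whereas all classes in the last column contain $\cc{2EXPTIME}$. By the time hierarchy theorem, every row of that result thus needs a further hypothesis. Condition~3 of Theorem~\ref{thm:hist} is the weakest one possible.

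\section{Decidability on Infinite Streams}\label{sec:inf}

\subsection{Modules}

A finite system uses only finitely many operations and beliefs of each context. We now make this interface part of the object to be classified.

\begin{definition}[Module]
A \emph{module} $D=\tup{C,\kb_0,O,R}$ consists of a context, one of its knowledge bases, and finite sets of its operations and beliefs. Its alphabet is $\Sigma_D=2^O\times2^R\times2^O$, and $H(D)\subseteq\Sigma_D^*$ is the set of its finite histories from $\kb_0$ over $R$. The module is \emph{regular} if $H(D)$ is a regular language. With $\kb$ ranging over the knowledge bases reachable from $\kb_0$ by applying subsets of $O$, the module is
\begin{itemize}
\item \emph{inertial} if $\mng(\emptyset,\kb)=\kb$ for all $\kb$;
\item \emph{deterministic} if $\acc(\kb)$ has exactly one element for all $\kb$;
\item \emph{resettable} if some $N_0\subseteq O$ satisfies $\mng(N_0,\kb)=\kb_0$ for all $\kb$.
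\end{itemize}
\end{definition}

Let $\D$ be a fixed finite set of modules. A \emph{$\D$-system} is an rMCS with initial knowledge bases in which every context is a storage context or a copy of a member of $\D$. A copy of $\tup{C,\kb_0,O,R}$ starts in $\kb_0$ and receives only operations from $O$. Only its beliefs in $R$ occur in rules and queries.

\begin{example}\label{ex:reg}
If each operation adds or deletes a fixed formula, then finitely many knowledge bases are reachable. Such a module is regular whatever its logic. Modules over the contexts of Example~\ref{ex:forget} are regular as well, although their knowledge bases can grow without bound: only finitely many variables occur, and equivalent formulas have the same histories. The same argument applies to propositional revision whenever operations and beliefs respect logical equivalence. In contrast, a counter that can be incremented and decremented, and that shows whether it is zero, is not regular.
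\end{example}

The Turing machine simulation in~\cite{rmcs} uses contexts that only add, delete and clear facts. Its power comes from rule schemata with infinitely many instances, which are not available in finite systems.

\subsection{Querying a Given Stream}

For a fixed infinite stream $\I$, we write $\QE(\D,\I)$ and $\QA(\D,\I)$ for the problems whose instances are a $\D$-system over the input languages of $\I$ and a query. Undecidability can stem from $\I$ alone, and we first separate off this cause.

We view $\I$ as an infinite word over the finite set of inputs. Conversely, we view an infinite word as the stream that supplies one letter per instant. For an infinite word $\alpha$, let $\Rec(\alpha)$ be the problem of deciding whether a given deterministic finite automaton (DFA) visits a given state infinitely often on $\alpha$. By the theorems of B\"uchi~\cite{buchi} and McNaughton~\cite{mcn}, it is Turing equivalent to deciding whether a given B\"uchi automaton accepts $\alpha$, and to the monadic second-order theory of $\alpha$.

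We call $\alpha$ \emph{tame} if $\Rec(\alpha)$ is decidable. Ultimately periodic words are tame, as are morphic words~\cite{ct} and the characteristic word of the factorials~\cite{er}.

\begin{proposition}\label{prop:reg}
Let all modules in $\D$ be regular. For every infinite stream $\I$, the problem $\QE(\D,\I)$ is Turing equivalent to $\Rec(\I)$, and $\QA(\D,\I)$ is Turing reducible to it. For streams $uv^\omega$, with $u$ and $v$ given as part of the instance, both problems are $\cc{PSPACE}$-complete.
\end{proposition}

Taking $\D=\emptyset$, we see that the tame streams are exactly those on which $\QE$ is decidable for storage contexts alone. The most one can ask of a module is thus that it preserves decidability on all of them.

\begin{theorem}\label{thm:dich}
Let $\D$ be a finite set of deterministic inertial modules. Then $\QE(\D,\I)$ is decidable for every tame stream $\I$ if and only if all modules in $\D$ are regular. If the modules are also resettable, the same holds for $\QA(\D,\I)$. In both cases, undecidability needs only one copy of an irregular module and one storage context.
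\end{theorem}

The proof does not make the module simulate a machine, which it may be too weak to do. Instead, it hides the halting problem in the stream. For each $s$, an irregular module separates two words that no automaton with $s$ states can separate. We put one of them in place of the other when the $s$-th halting machine is discovered. Each finite automaton notices only finitely many of these exchanges, so the stream remains tame. The module can detect any one of them.

\subsection{Non-Determinism and Skeptical Reasoning}

Contexts such as answer set programs may have several acceptable belief sets, or none. To cover them, we allow the decision procedure a fixed amount of information about the modules. We call $Q\in\{\QE,\QA\}$ \emph{transparent for $\D$} if there is an oracle $Y$ such that
\[
Q(\D,\I)\le_T Y\oplus\Rec(\I)\qquad\text{for every infinite stream }\I,
\]
where $\le_T$ is Turing reducibility and $\oplus$ is the join of two oracles.

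\begin{definition}
A module $D$ is \emph{locally regular} if, for every infinite history $h$ of $D$, some regular subset of $H(D)$ contains all finite prefixes of $h$.
\end{definition}

\begin{theorem}\label{thm:oracle}
Let $\D$ be a finite set of inertial modules.
\begin{enumerate}
\item $\QE$ is transparent for $\D$ if and only if all modules in $\D$ are regular.
\item $\QA$ is transparent for $\D$ if and only if all modules in $\D$ are locally regular. In this case, it suffices that $Y$ decides, for each $D\in\D$, whether a given regular language is contained in $H(D)$.
\end{enumerate}
\end{theorem}

The two conditions differ.

\begin{example}
Let knowledge bases be pairs $\tup{n,f}\in\mathbb{Z}\times\{0,1,2\}$, starting from $\tup{0,0}$. The operations $\op{inc}$ and $\op{dec}$ change $n$ by one, but only while $f=0$. The operation $\op{stop}$ raises $f$ by one unless $f=2$. Only singleton sets of operations have an effect. The belief $\op{zero}$ is held exactly in $\tup{0,2}$.

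This module is deterministic and inertial, and it is irregular because it compares the numbers of increments and decrements. It is nevertheless locally regular. The histories without an effective permanent $\op{stop}$ are all sequences of steps $\tup{P,\emptyset,N}$ with $N\ne\{\op{stop}\}$, and after such a $\op{stop}$ only two knowledge bases are reachable. Moreover, $H(D)$ is deterministic context-free, so $Y$ can be chosen decidable.

Thus $\QA$ is decidable on every tame stream, while $\QE$ is undecidable on some tame stream. In particular, resettability cannot be omitted from Theorem~\ref{thm:dich}.
\end{example}

\subsection{Reasoning about All Streams}

At design time, the stream is unknown. Besides strong consistency, we consider the problem $\forall\QE$ of whether $\QE$ holds on every infinite stream, and the problem $\exists\QA$ of whether $\QA$ holds on some infinite stream. The instances are again $\D$-systems and queries. There is no longer a given stream in which to hide information, but the frontier is the same.

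\begin{theorem}\label{thm:all}
Let $\D$ be a finite set of modules.
\begin{enumerate}
\item If all modules in $\D$ are regular, then strong consistency, $\exists\QA$ and $\forall\QE$ are $\cc{EXPSPACE}$-complete.
\item If $\D$ contains a deterministic inertial module that is not regular, then these problems are hard for $\Pi_1^0$, $\Sigma_1^0$ and $\Pi_1^1$, respectively. Two copies of that module and one storage context suffice. The problems are complete for these classes if $H(D)$ is decidable for all $D\in\D$.
\end{enumerate}
\end{theorem}

For deterministic inertial modules, $\forall\QE$ is thus either in $\cc{EXPSPACE}$ or not even arithmetical. Inertia cannot be omitted here. Consider a clock without operations that advances at every instant and shows whether the time is a factorial. It is deterministic and irregular. All its copies agree, so the three problems can be expressed in the monadic theory of the characteristic word of the factorials, which is decidable~\cite{er}.

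\section{Related Work}\label{sec:rel}

\subsection{Multi-Context Systems and Streams}

The framework of~\cite{rmcs} unifies the proposals in~\cite{bep,gkl} and is treated further in~\cite{thesis}. Other extensions for dynamic environments appear in~\cite{cabalar}. Context complexity and the technique of guessing projected belief states come from Eiter et al.~\cite{eiter14} and from~\cite{rmcs}. Our upper bounds for finite streams use this technique, but check each context over the whole stream at once. The growth of knowledge bases under revision was studied by Cadoli et al.~\cite{cadoli}.

Dao-Tran and Eiter~\cite{smcs} study streaming multi-context systems, which have an asynchronous semantics. They show that ad-hoc query answering is $\cc{NP}$-complete and prediction is $\cc{PSPACE}$-complete in restricted settings, while prediction is undecidable in general. Costantini~\cite{costantini} obtains decidable verification for a related model by bounding the data stored in each context. Proposition~\ref{prop:reg} is a finite-state result of the same kind. The new content of Section~\ref{sec:inf} lies mainly in the converse directions and in the characterization for $\QA$.

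\subsection{Automata on Infinite Words}

Zetzsche, Kuske and Lohrey~\cite{zkl} show that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Boja\'nczyk et al.~\cite{bksz} show that monadic second-order logic on infinite words becomes undecidable when any non-regular language with a neutral letter is added. Inertia plays the role of that letter.

Our proof of Theorem~\ref{thm:all} takes from~\cite{zkl} the idea of naming positions by Myhill--Nerode classes and aligning two lists by a shift condition. Those results nest complementation and projection and use the language any number of times. Our systems have only existential choice along a stream, and make one membership test in the credulous part of Theorem~\ref{thm:dich} and two in Theorem~\ref{thm:all}.

Several other tools are known. Replacing factors by words that act alike on small automata (Lemma~\ref{lem:swap}) is the idea behind the contraction method of Elgot and Rabin~\cite{er}. Lemma~\ref{lem:sat} follows the approach of Rubtsov and Vyalyi~\cite{rv}, who relate monadic theories to the problem of whether a regular language meets a fixed language. Lemma~\ref{lem:ramsey} is a form of the Ramsey theorem on unavoidable submatrices (cf.~\cite{ding}). Guessing an error in an encoded computation goes back at least to Meyer and Stockmeyer~\cite{ms}, and was used for $\Pi_1^1$-hardness by Alur and Dill~\cite{ad}.

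\section{Conclusions}\label{sec:concl}

We have characterized the cost of querying rMCSs through the histories of their contexts. On finite streams, this gives the exact range of validity of the known bounds, and we have determined the worst case under polynomial-time management. On infinite streams, it gives dichotomies for inertial modules, which are absolute for deterministic modules and relative to an oracle otherwise. In the warehouse, a theory that is revised forever by finitely many formulas, independently of their syntax, preserves decidability on all tame streams. A pallet counter that shows whether it is zero does not.

Two questions remain open. The first is whether one copy of the module suffices in Theorem~\ref{thm:all}. The second is which modules give decidable query answering when only ultimately periodic streams are admitted, a case that Theorem~\ref{thm:dich} does not classify.

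\begin{thebibliography}{99}
\bibitem{ad} Alur, R., Dill, D.~L., 1994. A theory of timed automata. Theor. Comput. Sci. 126~(2), 183--235.
\bibitem{bksz} Boja\'nczyk, M., Kelmendi, E., Stefa\'nski, R., Zetzsche, G., 2020. Extensions of $\omega$-regular languages. In: Proc. LICS 2020. arXiv:2002.09393.
\bibitem{rmcs} Brewka, G., Ellmauthaler, S., Gon\c{c}alves, R., Knorr, M., Leite, J., P\"uhrer, J., 2018. Reactive multi-context systems: Heterogeneous reasoning in dynamic environments. Artif. Intell. 256, 68--104. arXiv:1609.03438.
\bibitem{bep} Brewka, G., Ellmauthaler, S., P\"uhrer, J., 2014. Multi-context systems for reactive reasoning in dynamic environments. In: Proc. ECAI 2014, pp. 159--164.
\bibitem{buchi} B\"uchi, J.~R., 1962. On a decision method in restricted second order arithmetic. In: Logic, Methodology and Philosophy of Science. Stanford University Press, pp. 1--11.
\bibitem{cabalar} Cabalar, P., Costantini, S., De Gasperis, G., Formisano, A., 2021. Multi-context systems: Dynamics and evolution. arXiv:2106.06780.
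\bibitem{cadoli} Cadoli, M., Donini, F.~M., Liberatore, P., Schaerf, M., 1999. The size of a revised knowledge base. Artif. Intell. 115~(1), 25--64.
\bibitem{ct} Carton, O., Thomas, W., 2002. The monadic theory of morphic infinite words and generalizations. Inf. Comput. 176~(1), 51--65.
\bibitem{costantini} Costantini, S., 2014. Committment-based data-aware multi-agent-contexts systems. arXiv:1410.2063.
\bibitem{smcs} Dao-Tran, M., Eiter, T., 2017. Streaming multi-context systems. In: Proc. IJCAI 2017, pp. 1000--1007.
\bibitem{ding} Ding, G., Oporowski, B., Oxley, J., Vertigan, D., 1996. Unavoidable minors of large 3-connected binary matroids. J. Comb. Theory B 66~(2), 334--360.
\bibitem{eiter14} Eiter, T., Fink, M., Sch\"uller, P., Weinzierl, A., 2014. Finding explanations of inconsistency in multi-context systems. Artif. Intell. 216, 233--274.
\bibitem{er} Elgot, C.~C., Rabin, M.~O., 1966. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. J. Symb. Log. 31, 169--181.
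\bibitem{thesis} Ellmauthaler, S., 2018. Multi-context reasoning in continuous data-flow environments. Ph.D. thesis, Leipzig University.
\bibitem{gkl} Gon\c{c}alves, R., Knorr, M., Leite, J., 2014. Evolving multi-context systems. In: Proc. ECAI 2014, pp. 375--380.
\bibitem{harel} Harel, D., 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33~(1), 224--248.
\bibitem{mcn} McNaughton, R., 1966. Testing and generating infinite sequences by a finite automaton. Inf. Control 9, 521--530.
\bibitem{ms} Meyer, A.~R., Stockmeyer, L.~J., 1972. The equivalence problem for regular expressions with squaring requires exponential space. In: Proc. SWAT 1972, pp. 125--129.
\bibitem{rv} Rubtsov, A., Vyalyi, M., 2011. Regular realizability problems and models of a generalized nondeterminism. arXiv:1105.5894.
\bibitem{svw} Sistla, A.~P., Vardi, M.~Y., Wolper, P., 1987. The complementation problem for B\"uchi automata with applications to temporal logic. Theor. Comput. Sci. 49, 217--237.
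\bibitem{zkl} Zetzsche, G., Kuske, D., Lohrey, M., 2017. On Boolean closed full trios and rational Kripke frames. Theory Comput. Syst. 60~(3), 438--472.
\end{thebibliography}

\appendix

\section{Proofs Histories and Controllers}

\begin{proofof}{Lemma~\ref{lem:dec}}
The truth of a rule body depends only on the input and on the sets $B_i\cap R_i$. Hence an equilibria stream and its run induce the same operations and the same knowledge bases $\kb_i^t$. The belief sets $B_i^t$ then witness that the steps form histories.

Conversely, suppose the steps form histories, and choose a witnessing belief set $B_i^t$ for each $i$ and $t$. The belief states $B^t$ induce the same operations as the tuples $X^t$, so they form an equilibria stream.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:ctrl}}
We may assume that the gates are conjunctions, possibly empty, and negations, and that every output is a gate. The storage context $s$ has an atom for every circuit input and every gate, an atom $\bar g$ for every guess bit $g$, and an atom $f$. Initially it contains the true state bits. Its bridge rules are
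\begin{align*}
\op{add}(g)&\leftarrow\naf s{:}\bar g &&\text{for each guess bit $g$,}\\
\op{add}(\bar g)&\leftarrow\naf s{:}g &&\text{for each guess bit $g$,}\\
\op{add}(h)&\leftarrow a &&\text{if the circuit input $h$ reads the atom $a$,}\\
\op{add}(h)&\leftarrow s{:}h_1,\dots,s{:}h_k &&\text{if $h=h_1\wedge\dots\wedge h_k$,}\\
\op{add}(h)&\leftarrow\naf s{:}h_1 &&\text{if $h=\neg h_1$,}\\
\op{add}(f)&\leftarrow\naf s{:}f,\ \naf s{:}\op{ok},\\
\nxt(\op{add}(p))&\leftarrow s{:}p' &&\text{if $p'$ is the new value of state bit $p$,}\\
\nxt(\op{del}(p))&\leftarrow\naf s{:}p' &&\text{likewise.}
\end{align*}
If output $h$ requests the operation $o$ of $C_i$, then $C_i$ gets the rule $o\leftarrow s{:}h$ or $\nxt(o)\leftarrow s{:}h$, according to whether the request is temporary or permanent.

Only state bits are stored permanently, and no temporary operation affects them. So the equilibrium condition for $s$ says precisely the following: the state bits have their stored values, exactly one of $g,\bar g$ holds for each guess bit, all other wires have their correct values, $\op{ok}$ is true, and $f$ is false. The conditions for the $C_i$ and the updates are those of a computation. Any fresh atom serves as $\op{never}$.
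\end{proofof}

\section{Proofs Finite Streams}

\begin{proofof}{Theorem~\ref{thm:hist}}
Assume 3. The history problem of the storage context is in $\cc{P}$. A candidate run has polynomial size, and the sequences of steps in Lemma~\ref{lem:dec} can be computed from it in polynomial time. Thus $\QE$ holds if and only if some candidate meets the query and passes one history test per context. The complement of $\QA$ has the same form, with candidates that do not meet the query. Each class $\K$ is closed under conjunctions of polynomially many instances and under existential quantification over strings of polynomial length. This gives 1 and 2.

Conversely, take an instance of the history problem of $C\in\F$ with $\tau\ge1$ steps. Consider the controller that counts the instants, replays the $t$-th step at time $t$, blocks on a mismatch, and always reports. It has polynomial size. It has a computation on $\tau$ empty inputs if and only if the steps form a history. By Lemma~\ref{lem:ctrl}, the history problem reduces to $\QE$ with query $\op{rep}$, and to the complement of $\QA$ with query $\op{never}$. So each of 1 and 2 implies 3.
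\end{proofof}

\begin{proofof}{Theorem~\ref{thm:table}}
By padding, the last two columns of the table are $\K^{[1]}$ and $\K^{[2]}$.

\emph{Membership.} Under additive growth, all knowledge bases along a sequence of steps can be computed in polynomial time. The history problem is then a conjunction of context problems, and Theorem~\ref{thm:hist} applies.

For the other columns, let $\ell\ge2$ be the length of the instance. There is a constant $c$ such that an update turns a size bound $m\ge\ell$ into $m\ell^c$ under linear growth, and into $m^c$ in general. At most $\ell$ updates are composed. Hence all knowledge bases have size at most $\exp_d(\ell^{O(1)})$, with $d=1$ and $d=2$, respectively.

Within such a time bound we list the $2^{\ell^{O(1)}}$ candidate runs that meet the query, or those that do not, and compute their knowledge bases. We output the disjunction, over these candidates, of the conjunction of their context problems. Evaluating an explicitly given formula of this kind is in $\K$. So both problems are in $\K^{[d]}$.

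\emph{Hardness.} Each class in the table has a complete language $A\subseteq\{0,1\}^*$. For $\K^{[d]}$, fix a $\K$-complete language $U$ and take the triples $\tup{T,x,1^n}$ such that the machine $T$ on input $x$ outputs a member of $U$ within $\exp_d(n)$ steps. Write $n_x=|x|^c+c$. For a suitable constant $c$ there is a set $A'\in\K$ of pairs $\tup{z,1^m}$ as follows.
\begin{itemize}
\item For additive growth, $x\in A$ if and only if $\tup{x\#y,1^2}\in A'$ for some $y\in\{0,1\}^{n_x}$.
\item For the class $\K^{[d]}$, we have $A'=\{\tup{x,1^m}\mid x\in A,\ m\ge\exp_d(n_x)\}$.
\end{itemize}

Define a context with knowledge bases $\tup{z,1^m,f}$, where $z\in\{0,1,\#\}^*$ and $f\in\{0,1\}$. It starts in $\tup{\varepsilon,1^2,0}$. The operation $\op{put}(a)$ appends $a$ to $z$, and $\op{test}$ sets $f$ to $1$. The operation $\op{grow}$ doubles $m$ if $d=1$ and squares it if $d=2$. It is omitted for additive growth. Only singleton sets of operations have an effect. Let $\acc$ return $\{\emptyset\}$ if $f=0$ or $\tup{z,1^m}\in A'$, and $\emptyset$ otherwise. The context problem is in $\K$, and $\mng$ is computable in polynomial time and has the required growth.

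A fixed controller issues $\op{put}(a)$ permanently on input $a\in\{0,1,\#\}$, and $\op{grow}$ permanently on input $\op{grow}$. On input $\op{guess}$ it chooses between a permanent $\op{put}(0)$ and a permanent $\op{put}(1)$. On input $\op{test}$ it issues $\op{test}$ temporarily and reports.

Map $x$ to the stream $x\,\#\,\op{guess}^{n_x}\,\op{test}$ for additive growth, and to $x\,\op{grow}^{n_x}\,\op{test}$ otherwise. In the latter case, $m\ge\exp_d(n_x)$ at the last instant. In either case, a computation exists if and only if $x\in A$. The queries $\op{rep}$ and $\op{never}$ give the two reductions.
\end{proofof}

\section{Proofs Given Infinite Streams}

\begin{proofof}{Proposition~\ref{prop:reg}}
Let $M$ be a $\D$-system with a query. For each copy of a module $D$, take a DFA for $H(D)$. A storage context, restricted to the atoms in the instance, also has a DFA for its histories. Its states are the knowledge bases and a rejecting sink.

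We form a nondeterministic automaton $\mathcal{N}_M$. Its states are tuples of accepting states of these DFAs, together with a flag that is initially unset. On an input $I$, it guesses a tuple $X$ and feeds the steps of Lemma~\ref{lem:dec} to the DFAs. The transition exists only if all of them remain in accepting states. The flag is set, and stays set, once $X$ satisfies the query.

By Lemma~\ref{lem:dec}, the infinite paths of $\mathcal{N}_M$ on $\I$ correspond to the runs. So $\QE$ holds if and only if $\mathcal{N}_M$ accepts $\I$ with the flagged states as B\"uchi states. Likewise, $\QA$ fails if and only if it accepts with the unflagged states. Both questions reduce to $\Rec(\I)$.

Conversely, a controller can simulate a given DFA, report at a guessed instant, and block at any later visit to a state $q$. Then $\QE$ holds for $\op{rep}$ if and only if $q$ is visited finitely often.

The states of $\mathcal{N}_M$ have polynomial size, and a transition with its guess can be checked in polynomial time. Acceptance of $uv^\omega$ can therefore be decided in polynomial space, by guessing a reachable accepting cycle in the product with the positions of $uv$. For hardness, a controller without guess bits simulates a deterministic polynomial-space machine in its state bits and reports upon acceptance. It never blocks and has a unique computation.
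\end{proofof}

For finite words $x$ and $y$, write $x\sim_s y$ if, in every complete DFA with at most $s$ states and from every state, the two words lead to the same state and visit the same set of states. This relation is decidable uniformly in $s$. It is a congruence with finitely many classes, each of which is regular, and it is unaffected by enlarging the alphabet. A non-regular language is not a union of such classes. For each $s$, it therefore separates two words that are related by $\sim_s$.

\begin{lemma}\label{lem:swap}
Let $\alpha=a_1a_2\cdots$ and $\beta=b_1b_2\cdots$, where the $a_s$ and $b_s$ are nonempty words with $a_s\sim_s b_s$. If an oracle computes both sequences of words and decides $\Rec(\alpha)$, then it decides $\Rec(\beta)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:swap}}
Given a DFA with $n$ states, compute the state $p$ that it reaches on $b_1\cdots b_n$. From $p$, it visits the same states infinitely often on $b_{n+1}b_{n+2}\cdots$ as on $a_{n+1}a_{n+2}\cdots$. It remains to apply $\Rec(\alpha)$ to the DFA that skips $|a_1\cdots a_n|$ letters and then behaves like the given one from $p$.
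\end{proofof}

\begin{lemma}\label{lem:sat}
Let $G$ be a nonempty set of nonempty words such that it is decidable whether a given regular language intersects $G$. Let $a_1,a_2,\dots$ be a computable sequence in $G^+$ such that, for each $g\in G^*$, infinitely many $a_s$ belong to $gG^*$. Then $a_1a_2\cdots$ is tame.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:sat}}
Let a DFA and a state $q$ be given. Draw an edge from $p$ to $p'$ if some word of $G$ leads from $p$ to $p'$. This graph is computable by hypothesis. Call a strongly connected component \emph{terminal} if no edge leaves it.

Some $g\in G^*$ leads every state into a terminal component. To build it, treat the states one by one, each time appending a word of $G^*$ that takes the current image of that state into a terminal component. Images already in such a component stay there. Since some $a_s$ lies in $gG^*$, the state reached on some prefix $a_1\cdots a_s$ lies in a terminal component $S$. We find $S$ by simulation. All later states between words of $G$ lie in $S$.

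By hypothesis, we can decide whether some word of $G$ visits $q$ when read from some state of $S$. If none does, $q$ is visited finitely often. Otherwise, since $S$ is strongly connected and terminal, the same one-by-one construction gives $h\in G^*$ that visits $q$ from every state of $S$. Infinitely many $a_s$ lie in $hG^*$, so $q$ is visited infinitely often.
\end{proofof}

Our streams will be concatenations of \emph{blocks} $[e,z]=1^e\#z\$$. Here $e\in\mathbb{N}$ is the \emph{index} of the block, $z\in\Sigma_D^*$, and $1,\#,\$$ are new letters. For a fixed $e$, a controller can recognize the blocks of index $e$. Two facts about an inertial module $D$ follow directly from the definitions.
\begin{itemize}
\item[(I1)] Deleting steps with $N=\emptyset$ from a history leaves a history.
\item[(I2)] If $w\tup{P,X,N}\in H(D)$, then after $w$ the module can idle for any length of time, or forever, by repeating $\tup{P,X,\emptyset}$. Its knowledge base does not change.
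\end{itemize}
If $D$ is also deterministic, it can always idle with $P=\emptyset$, and we let it idle in this way. A controller can then \emph{test} a word $z$ on a copy of $D$ whose knowledge base is $\kb_0$. It replays the letters of $z$, with arbitrary pauses, and remembers whether all of them matched. This is always possible, involves no choice, and reveals whether $z\in H(D)$.

\begin{proofof}{Theorem~\ref{thm:dich}}
Proposition~\ref{prop:reg} gives decidability for regular modules. Let $D\in\D$ be irregular, and put $H=H(D)$ and $\bar H=\Sigma_D^*\setminus H$. The query is $\op{rep}$ throughout.

\emph{Case 1: it is undecidable whether a given regular language intersects $\bar H$.} Let $G$ be the regular set of all blocks. Let $a_1,a_2,\dots$ be a computable list of $G^+$ in which each word occurs infinitely often. By Lemma~\ref{lem:sat}, $\alpha=a_1a_2\cdots$ is tame.

Given a DFA for $K\subseteq\Sigma_D^*$, take the controller that guesses a block, tests its word $z$, and runs the DFA on $z$ at the same time. It reports if $z\in K\cap\bar H$, and lets the module idle before and afterwards. Every block occurs in $\alpha$. So $\QE$ holds if and only if $K\cap\bar H\ne\emptyset$, and $\QE(\D,\alpha)$ is undecidable.

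\emph{Case 2: this problem is decidable.} Applying it to singleton languages shows that $H$ is decidable. As $H$ is not regular, we can compute by search, for each $s$, words
\[
x_s\sim_s y_s\qquad\text{with}\qquad x_s\notin H,\quad y_s\in H.
\]
Let $G=\{[e,z]\mid e\in\mathbb{N},\ z\in\bar H\}$. A regular language $K$ intersects $G$ if and only if the effectively regular language $\{z\mid[e,z]\in K\text{ for some }e\}$ intersects $\bar H$. So $G$ satisfies the hypothesis of Lemma~\ref{lem:sat}.

Let $g_1,g_2,\dots$ be a computable list of $G^*$ in which each word occurs infinitely often, and let $e_1,e_2,\dots$ be a computable enumeration of the halting set. Put
\[
\alpha=g_1[e_1,x_1]\,g_2[e_2,x_2]\cdots,\qquad
\beta=g_1[e_1,y_1]\,g_2[e_2,y_2]\cdots.
\]
The word $\alpha$ is tame by Lemma~\ref{lem:sat}. Hence $\beta$ is tame by Lemma~\ref{lem:swap}.

The only blocks of $\beta$ whose word lies in $H$ are the blocks $[e_s,y_s]$. Given $e$, take the controller that guesses a block of index $e$, tests its word, and reports if the word lies in $H$. Then $\QE$ holds on $\beta$ if and only if $e$ is in the halting set. So $\QE(\D,\beta)$ is undecidable.

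Finally, let $D$ be resettable by $N_0$. In both cases the controller can now treat every relevant block in turn, issuing $N_0$ permanently on each letter $\$$. It makes no guesses and has exactly one computation. Then $\QA$ and $\QE$ agree, and the same reductions apply.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:oracle}}
\emph{Sufficiency.} For part 1, this is Proposition~\ref{prop:reg}. For part 2, let $Y$ be as in the statement. It decides each $H(D)$, and $\Rec(\I)$ computes $\I$. We show that $\QA(\D,\I)$ and its complement are both enumerable from $Y\oplus\Rec(\I)$.

The runs on finite prefixes of $\I$ that do not meet the query form a finitely branching tree. Its levels are computable from the oracle by Lemma~\ref{lem:dec}. By K\"onig's lemma, $\QA$ holds if and only if some level is empty.

For the complement, choose for each copy of a module $D$ a DFA whose language contains $\varepsilon$ and is a subset of $H(D)$. These choices can be enumerated using $Y$. Build $\mathcal{N}_M$ as in the proof of Proposition~\ref{prop:reg}, with these DFAs in place of those for $H(D)$. Each of its infinite paths on $\I$ gives a run. By local regularity, each run arises in this way for some choice. Thus $\QA$ fails if and only if, for some choice, $\mathcal{N}_M$ accepts $\I$ with the unflagged states. For each choice, $\Rec(\I)$ decides this.

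\emph{Necessity: a common construction.} Fix a computable sequence $e_1,e_2,\dots$ in which each natural number occurs infinitely often. Suppose we are given words $x_s\sim_s y_s$ over $\Sigma_D$ and an arbitrary oracle $Y$. Let $\alpha=[e_1,x_1][e_2,x_2]\cdots$. Let $Z$ be the join of $Y$, $\Rec(\alpha)$ and the sequence of pairs $\tup{x_s,y_s}$. Let $Z'$ be the set of all $e$ such that the $e$-th oracle machine, with oracle $Z$, halts on the empty input.

Obtain $\beta$ from $\alpha$ by replacing $x_s$ with $y_s$ whenever machine $e_s$ halts in this sense within $s$ steps. By Lemma~\ref{lem:swap}, we have $Y\oplus\Rec(\beta)\le_T Z$. Moreover,
\[
e\in Z'\quad\text{if and only if}\quad\text{some block of index $e$ has been changed.}
\]
Since $Z'\not\le_T Z$, it suffices to choose the words so that $Z'$ reduces to the problem in question on $\beta$.

\emph{Necessity in part 1.} Let $D$ be irregular. Let $L$ consist of the nonempty words of $H(D)$ whose last step has $N=\emptyset$. Then
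\[
H(D)=\{\varepsilon\}\cup\{w\tup{P,X,N}\mid w\tup{P,X,\emptyset}\in L,\ N\subseteq O\},
\]
so $L$ is not regular. Choose $x_s\sim_s y_s$ with $x_s\notin L$ and $y_s\in L$.

Given $e$, the controller lets the module idle until a guessed block of index $e$, and then replays the word $z$ of that block. It blocks unless all steps match and $z$ ends with a step that has $N=\emptyset$. It then reports and lets the module idle forever.

By (I1), a reporting computation implies $z\in L$. Conversely, if $z\in L$, then (I2), applied to the first and the last step of $z$, provides the idling before and after the replay. So $\QE$ holds on $\beta$ for $\op{rep}$ if and only if $e\in Z'$.

\emph{Necessity in part 2.} Let $h$ be an infinite history of $D$ whose prefixes do not all lie in one regular subset of $H(D)$. We claim that, for each finite prefix $p$ of $h$ and each $s$, there are words $x\sim_s y$ such that $x$ is nonempty, $px$ is a prefix of $h$, and $py\notin H(D)$.

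Indeed, let $U$ be the union of the $\sim_s$-classes of all $x$ for which $px$ is a prefix of $h$. The prefixes of $p$ together with $pU$ form a regular language that contains every prefix of $h$. This language must contain a word outside $H(D)$, and that word has the form $py$ with $y\in U$. Take a corresponding $x$, and append to both $x$ and $y$ the step of $h$ that follows $px$. Since $H(D)$ is closed under prefixes, this proves the claim.

Now choose $x_s,y_s$ recursively. Let $p_s$ be the concatenation of the words $x_r$ with $r<s$ and $e_r=e_s$. It is a prefix of $h$ by induction, and we apply the claim to $p_s$ and $s$. For each $e$, the words in the blocks of index $e$ of $\alpha$ then concatenate to $h$.

Given $e$, the controller replays the words of all blocks of index $e$ in succession on the same copy. It blocks on a mismatch and lets the module idle at all other times. If $e\notin Z'$, it replays $h$, and (I2) gives a computation. If $e\in Z'$, let $s$ be the first changed block of index $e$. By (I1), a computation would make $p_sy_s$ a history, so there is none. Hence $\QA$ holds on $\beta$ for $\op{never}$ if and only if $e\in Z'$.
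\end{proofof}

\section{Proofs Reasoning about All Streams}

\begin{lemma}\label{lem:ramsey}
Let $H\subseteq\Sigma^*$ be non-regular. There are $L\in\{H,\Sigma^*\setminus H\}$ and words $u_i,v_i$ for $i\ge0$ such that $u_iv_i\in L$ for all $i$, $u_iv_j\notin L$ for all $i>j$, and $u_iv_j\in L$ holds either for all $i<j$ or for no $i<j$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:ramsey}}
By the Myhill--Nerode theorem, there is an infinite set $S_0$ of words any two of which are distinguished by some suffix. Given an infinite $S_i\subseteq S_0$, choose $v_i$ such that the condition $uv_i\in H$ splits $S_i$ into two nonempty parts. Let $S_{i+1}$ be an infinite part, and take $u_i$ from the other.

For $i>j$ we have $u_i\in S_{j+1}$, so exactly one of $u_iv_j$ and $u_jv_j$ lies in $H$. Pass to a subsequence on which all $u_iv_i$ lie in the same $L\in\{H,\Sigma^*\setminus H\}$. Ramsey's theorem for pairs gives a further subsequence with the last property.
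\end{proofof}

\begin{proofof}{Theorem~\ref{thm:all}}
Only input atoms that occur in the system matter. By K\"onig's lemma, an infinite stream has a run if and only if all its finite prefixes do. In strong consistency we may therefore consider only finite streams, or only infinite ones. It follows that strong consistency is $\forall\QE$ for a query that always holds, and the complement of $\exists\QA$ for a query that never holds.

\medskip\noindent\emph{Part 1.}
The automaton $\mathcal{N}_M$ from the proof of Proposition~\ref{prop:reg} can be constructed in exponential time. The problem $\forall\QE$ asks whether it is universal with the flagged states as B\"uchi states. The problem $\exists\QA$ asks whether it fails to be universal with the unflagged states. Universality of B\"uchi automata is in $\cc{PSPACE}$~\cite{svw}, so all three problems are in $\cc{EXPSPACE}$.

For hardness, take a deterministic machine that uses at most $2^n$ cells on input $x$, with $n$ polynomial in $|x|$. The controller reads the stream as a list of configurations of length $2^n$, each followed by a separator. With a counter of $O(n)$ bits it checks this format and the first configuration. With a second counter it may compare one guessed window of three letters with the letter $2^n+1$ positions after the center of the window.

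If it finds a format error or a wrong successor letter, it enters a sink in which it never blocks. Outside the sink, it blocks at the end of an accepting configuration. A stream thus has no computation exactly if it begins with the correct accepting computation on $x$. So the system is strongly consistent if and only if $x$ is not accepted. As $\cc{EXPSPACE}$ is closed under complement, all three problems are hard.

\medskip\noindent\emph{Part 2, membership.}
If all $H(D)$ are decidable, then the runs on a finite stream can be computed by Lemma~\ref{lem:dec}. Strong consistency says that every finite stream has a run, so it is in $\Pi_1^0$. By K\"onig's lemma, $\exists\QA$ says that on some finite stream every run meets the query, so it is in $\Sigma_1^0$. Finally, $\QE$ holds on $\I$ if and only if some run on a prefix of $\I$ meets the query and has extensions to all longer prefixes. This condition is arithmetical in $\I$, so $\forall\QE$ is in $\Pi_1^1$.

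\medskip\noindent\emph{Part 2, the machines.}
Let $T$ be a nondeterministic Turing machine with a distinguished state $q_*$, started on a blank one-way infinite tape. Whether some computation visits $q_*$ is $\Sigma_1^0$-complete. Whether some computation visits $q_*$ infinitely often is $\Sigma_1^1$-complete~\cite{harel}. We may assume that $T$ always has a next move and never leaves the tape.

Write configurations as infinite sequences over a finite alphabet $\Gamma$, where the symbol at the head position records the state, the scanned symbol and the transition to be taken next. There is a computable relation $W\subseteq\Gamma^4$ with the following property. For a reachable configuration $c$, a sequence $c'$ is a successor of $c$ if and only if $\tup{c_{i-1},c_i,c_{i+1},c'_i}\in W$ for all $i\ge0$. Here $c_{-1}$ is blank, and the quadruple of four blanks lies in $W$.

\medskip\noindent\emph{Part 2, the encoding.}
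Let $D$ be the irregular deterministic inertial module, and apply Lemma~\ref{lem:ramsey} to $H(D)$. A \emph{cell} is a word $c\,u\#v\#$ with $c\in\Gamma$ and $u,v\in\Sigma_D^*$. A \emph{row} consists of at least three cells followed by $\$$, and its last two cells carry the blank symbol. The stream is expected to consist of rows $0,1,2,\dots$. Row $0$ must have exactly three cells, the first carrying a head symbol for the initial state on a blank. A \emph{format error} is a finite prefix incompatible with these requirements, such as one containing an input that is not a single letter.

Let row $r$ have cells $0,\dots,n_r$, with components $c_{r,i}$, $u_{r,i}$ and $v_{r,i}$, and let $c_{r,-1}$ be blank. For two consecutive complete rows, write $E_r(i,j)$ for $u_{r,i}\,v_{r+1,j}\in L$. We impose three conditions.
\begin{itemize}
\item[(a)] $E_r(0,0)$ holds and $E_r(1,0)$ does not.
\item[(b)] For $i<n_r$ and $j<n_{r+1}$, $E_r(i,j)$ is equivalent to $E_r(i+1,j+1)$.
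\item[(c)] Suppose that $i<n_r$, $j\le n_{r+1}$, $E_r(i,j)$ holds, and $E_r(i+1,j)$ does not. Then $\tup{c_{r,i-1},c_{r,i},c_{r,i+1},c_{r+1,j}}\in W$, and $i=n_r-1$ is equivalent to $j=n_{r+1}-2$.
\end{itemize}
A finite or infinite sequence of complete rows is \emph{correct} if it has no format error and satisfies (a)--(c).

\emph{Every computation of $T$ has a correct encoding.} Let row $r$ list the cells $0,\dots,r+2$ of the configuration after $r$ moves. Give cell $i$ the words $u_i,v_i$ of Lemma~\ref{lem:ramsey}. Then (a) holds. The value of $E_r(i,j)$ depends only on the sign of $i-j$, which gives (b). The premise of (c) fails for $i>j$. It also fails for $i<j$, since then $E_r(i,j)$ implies $E_r(i+1,j)$. So it holds only for $i=j$, where the conclusion is true.

\emph{Every correct sequence encodes a computation of $T$.} This holds whatever words the cells carry. Fix two consecutive rows. We show by induction on $i<n_r$ that
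\[
i\le n_{r+1}-2,\qquad E_r(i,i),\qquad\text{not }E_r(i+1,i).
\]
For $i=0$, this follows from the format and (a). Suppose that it holds for $i$ and that $i+1<n_r$. Then (c) gives $i\ne n_{r+1}-2$, so $i+1\le n_{r+1}-2$. Applying (b) to $(i,i)$ and to $(i+1,i)$ gives the other two statements for $i+1$.

At $i=n_r-1$, condition (c) now yields $n_{r+1}=n_r+1$. Hence $n_r=r+2$ for all $r$. Pad the rows with blanks. By (c), the relation $W$ holds between rows $r$ and $r+1$ at positions $0,\dots,r+1$. At all later positions the four symbols are blank. By induction on $r$, the rows are successive configurations of $T$.

\medskip\noindent\emph{Part 2, the systems.}
We first describe a controller for two copies of $D$, which we call the \emph{checker}. It detects format errors deterministically. In addition, it may once guess a violation of (a), (b) or (c), as follows.

It picks a cell $i$ in some row $r$, and replays $u_{r,i}$ on the first copy and $u_{r,i+1}$ on the second. In row $r+1$ it picks a cell $j$ and replays $v_{r+1,j}$ on the first copy. On the second copy it replays $v_{r+1,j+1}$ for (b), and $v_{r+1,j}$ for (a) and (c). For (a) it must pick $i=j=0$. At all other times the copies idle.

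These are two tests in the sense of the previous appendix, so the checker learns both values of $E_r$ that occur in the condition. Its finite memory holds the four symbols needed for (c), and whether $i=n_r-1$ and $j=n_{r+1}-2$. It can thus evaluate the guess at the end of row $r+1$. A guess that fails, or refers to a missing cell, has no further effect. Upon a format error or a confirmed violation, the checker enters a sink in which it reports forever. Hence the sink can be reached by the end of a row if and only if the stream up to that point is not correct.

Call a row \emph{marked} if it contains a head symbol with state $q_*$. The first system extends the checker so that it blocks at the end of a marked row, unless it is in the sink or enters it at that instant. A stream has no computation exactly if it begins with a correct sequence of rows whose last row is marked. So the system is strongly consistent if and only if no computation of $T$ visits $q_*$. This proves that strong consistency is $\Pi_1^0$-hard and, with the query $\op{never}$, that $\exists\QA$ is $\Sigma_1^0$-hard.

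The second system extends the checker differently. It may report at one guessed instant, and only from then on applies the blocking rule of the first system. It has a reporting computation on an infinite stream exactly if the stream has a format error, violates one of (a)--(c), or has only finitely many complete marked rows. Thus $\QE$ with query $\op{rep}$ fails on some infinite stream if and only if some computation of $T$ visits $q_*$ infinitely often. This proves that $\forall\QE$ is $\Pi_1^1$-hard.
\end{proofof}

\end{document}
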